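# The Price of Stabilization: Worst-Case Limits of Doubly Robust Reweighting on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilized doubly robust (SDR) learning trains a recommender on a reweighting of the observed ratings, and obtains double robustness from a constraint on the weights. Its generalization bound needs one set of weights to satisfy this constraint for every model in a finite hypothesis space. We determine, up to universal constants, how closely this is possible in the worst case. We assume bounded errors, fixed imputations and independent observations. The lower bounds also assume propensities at most $1/2$.

With $K\ge3$ models, $m\ge1$ expected ratings and equal propensities, the smallest violation of the constraint has order $\sqrt K/m$ for $K\le m$, and $\min\{1,\sqrt{\log(\mathrm eK/m)/m}\}$ for $K\ge m$. We also find the rate for unequal, arbitrarily small propensities, and its dependence on the confidence level. The same rate is the worst-case excess risk of minimizing a reweighted loss, even with exact imputed errors and weights chosen by an oracle. Ordinary doubly robust learning has zero excess risk in that situation. As a by-product, we improve the known $O(d/n)$ bound on the distance from the mean of a bounded $d$-dimensional random vector to the convex hull of $n$ samples to $O(\sqrt d/n)$, which is optimal for $d\le n$.

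## 1 Introduction

Users choose which items to rate, so the ratings in a recommender system are missing not at random. Inverse propensity scoring (IPS) corrects this bias with a propensity model (Schnabel et al., 2016). Doubly robust (DR) learning adds imputed errors for the unobserved pairs (Wang et al., 2019). Both are sensitive to small propensities. Li, Zheng and Wu (2023) therefore proposed the SDR estimator, a convex combination of the observed errors. Imputation enters SDR only through a *stabilization constraint*: the weights must reproduce the population mean of the imputed errors.

For one prediction model this is a single equation. However, learning compares many models, and each has its own imputed errors. The generalization bound of Li et al. (2023, Theorem 5) uses the constraint for all $K$ models of a hypothesis space, with one set of propensities. Under that assumption, the generalization gap is zero when the imputed errors are accurate. Their Appendix B relates the bias to the violation of the constraint, but leaves open how small the violation can be made.

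We answer this question for bounded errors and independent observations. The answer is an explicit function $\Lambda$ of $K$ and the true propensities. For equal propensities and $m\ge1$ expected ratings,

$$
\Lambda\asymp
\begin{cases}
\sqrt K/m, & K\le m,\\[2pt]
\min\big\{1,\sqrt{\log(\mathrm eK/m)/m}\big\}, & K\ge m.
\end{cases}\tag{1}
$$

A linear program that does not know the propensities achieves violation $O(\Lambda)$ (Theorem 1). If the propensities are at most $1/2$, then on some hypothesis space, with constant probability, every reweighting has violation and excess risk $\Omega(\Lambda)$ despite exact imputation (Theorem 2). With known propensities at most $1/2$ and inaccurate imputation, $\Lambda$ is the additive cost of using a reweighting instead of an unrestricted estimator (Theorem 3).

Furthermore, (1) is the rate that Spencer's (1985) discrepancy theorem gives for $m$ points that one is free to *choose*. In the worst case, reweighting a random sample is therefore as good as choosing the sample. Our proof projects Gaussian noise onto the constraints and clips the resulting correction. It then replaces the clipped-off part by fresh Gaussian noise on far fewer coordinates, and repeats. This loses no logarithmic factor.

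## 2 Preliminaries

### 2.1 Problem Setting

Index the $N$ user-item pairs by $j$, in order of propensity: $0<p_1\le\dots\le p_N\le1$. The indicators $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent. Let $\mathcal O=\{j:o_j=1\}$, $m=\sum_jp_j$ and $\bar w=(1/N,\dots,1/N)$.

The hypothesis space $\mathcal H$ has at most $K$ models, where $K\ge3$. Model $h$ has prediction errors $e^h\in[0,1]^N$, visible only on $\mathcal O$, and known imputed errors $\hat e^h\in[0,1]^N$. Neither depends on $o$. The ideal loss of $h$ is $\mathcal L(h)=\langle\bar w,e^h\rangle$, and its excess risk is $\mathcal L(h)-\min_{\mathcal H}\mathcal L$.

Let $\mathcal W$ be the set of probability vectors supported on $\mathcal O$, with $\mathcal W=\{0\}$ if $\mathcal O$ is empty. The reweighted loss is $\mathcal E_w(h)=\langle w,e^h\rangle$. SDR takes $w_j\propto o_j/\hat p_j$ for learned propensities $\hat p$. As $\hat p$ varies freely, these weights are dense in $\mathcal W$. The stabilization constraint for $h$ is $\langle w-\bar w,\hat e^h\rangle=0$. Define the **violation** and the **generalization gap** by

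$$
V(w)=\max_{h\in\mathcal H}|\langle w-\bar w,\hat e^h\rangle|,\qquad
G(w)=\max_{h\in\mathcal H}|\mathcal E_w(h)-\mathcal L(h)|.
$$

They coincide when $\hat e=e$. Any minimizer of $\mathcal E_w$ has excess risk at most $2G(w)$.

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.2 Related Work

**Balancing weights.** Bounded DR estimators of weighting form are discussed by Robins et al. (2007). Zhao and Percival (2017) show that entropy balancing is doubly robust, and Wang and Zubizarreta (2020) study approximate balance. A standard analysis of approximate balance compares the optimal weights with the true inverse propensities (Athey et al., 2018; Ben-Michael et al., 2021). For comparable propensities this gives $O(\sqrt{\log K/m})$. The rate (1) is of smaller order whenever $K\le m^{1+o(1)}$. For unrestricted estimators and one target, Ma et al. (2022) find the minimax risk under arbitrary propensities in a bandit model. Our benchmark $\Psi$ below has the same form as their rate, and we do not claim it as new.

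**Random convex hulls.** Hayakawa, Lyons and Oberhauser (2023) use Tukey depth to bound the sample size at which a random convex hull contains a given point. The closest result to ours is that of Hayakawa (2026, Theorem 4 and Remark 7). For $n$ i.i.d. vectors in the unit ball of $\mathbb R^d$, it bounds the Euclidean distance from the mean to the hull by $O((d+\log(1/\eta))/n)$, with probability $1-\eta$. Corollary 4 replaces $d$ by $\sqrt d$.

**Discrepancy.** Projecting a Gaussian vector onto a convex body is due in this context to Rothvoss (2017). Row-dependent thresholds come from Lovett and Meka (2015). Those methods choose the signs, whereas here the sample is given. Smirnov and Vershynin (2026) reduce the star discrepancy of a random sample by moving some of its points, which is impossible with missing ratings. Our lower bound adapts the usual product construction for the tightness of Spencer's theorem, using sign matrices of Kashin type (Schechtman, 2004).

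## 3 Limits of the Stabilization Constraint

### 3.1 Motivation

Two effects prevent the constraint from holding exactly.

**Rare pairs are missed.** A set of pairs with total propensity $t$ can be entirely unobserved with probability about $\mathrm e^{-t}$. No weights can then represent it.

**Many models combine the missed sets.** With equal propensities, about $K$ disjoint sets of mass $1/m$ can each be missed with constant probability. If the models assign nearly orthogonal signs to these sets, some model sees an imbalance of order $\sqrt K/m$.

To measure both effects, put $P_j=p_1+\dots+p_j$, $P_0=0$ and $a_j=1/(Np_j)$. Define

$$
a(t)=a_j\ \text{ on }(P_{j-1},P_j],\qquad a(t)=0\ \text{ for }t>m,\qquad A(t)=\int_0^ta .
$$

The function $a$ is nonincreasing, $A$ is concave, and $A(P_j)=j/N$. Thus $A(t)$ is the fraction of pairs, rarest first, that together receive $t$ expected ratings. With $L=\log(\mathrm eK)$, let

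$$
\Lambda=A(L)+\max_{L\le J\le K}\Big(\log\frac{\mathrm eK}{J}\int_L^Ja^2\Big)^{1/2},
\qquad
\Psi=A(L)+\Big(L\int_L^\infty a^2\Big)^{1/2}.
$$

Always $0<\Lambda\le\Psi\le2$.

### 3.2 Uniformly Stabilized Weights

The best possible enforcement of the constraint has three steps.

**Step 1 (Impute).** Compute $\hat e^h$ for all $h\in\mathcal H$.

**Step 2 (Balance).** Find $w^*\in\arg\min_{w\in\mathcal W}V(w)$. This is a linear program, and it does not involve $p$.

**Step 3 (Learn).** Return a minimizer of $\mathcal E_{w^*}$.

**Theorem 1 (Tail Bound of the Violation).** *For all propensities, all imputed errors and all $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
V(w^*)\le C\big(\Lambda+A(\log(1/\eta))\big).
$$

*If $\hat e=e$, the generalization gap and the excess risk of Step 3 satisfy a bound of the same form.*

The proof is in Appendix A.1. Note that $\Lambda$ depends only on the rarest pairs, those that together receive $K$ expected ratings. Beyond these, reweighting cancels the sampling noise at no additional cost in order.

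### 3.3 Theoretical Analysis of Optimality

The next theorem shows that Theorem 1 cannot be improved for any propensity vector bounded by $1/2$ (see Appendix A.2). An empty sample, on which SDR is undefined, counts as a failure of the learner.

**Theorem 2 (Lower Bound for Every Reweighting).** *Suppose $p_N\le1/2$ and $0<\eta\le1/7$. There is a hypothesis space of at most $K$ models, with exact imputed errors $\hat e=e$, such that the following holds with probability at least $\eta$. For every real vector $w$ supported on $\mathcal O$ with $\sum_jw_j=1$, both $V(w)$ and the excess risk of every minimizer of $\mathcal E_w$ are at least*

$$
c\big(\Lambda+A(\log(1/\eta))\big).
$$

The weights may be negative, and may depend on the true propensities and on all missing ratings. In contrast, the DR loss

$$
\langle\bar w,\hat e^h\rangle+\frac1N\sum_j\frac{o_j(e^h_j-\hat e^h_j)}{\hat p_j}
$$

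equals $\mathcal L(h)$ on this instance for every sample and every $\hat p$.

## 4 Learning with Stabilization

The cycle learning algorithm of Li et al. (2023) refits the propensities in each round, and holds them fixed while updating the prediction model. Theorem 2 holds for all weights at once. It therefore covers any such procedure whose output minimizes the unregularized SDR loss under its final propensities, however those were obtained.

It does not cover regularized or inexact minimization, or procedures that score each model with its own weights. For the latter, Theorem 1 applied to each model with failure probability $\eta/K$ gives violation $O(A(\log(K/\eta)))$. For equal propensities and $K\le m$, sharing the weights thus raises the violation from $O(\log K/m)$ to order $\sqrt K/m$.

We next allow the imputed errors to be inaccurate (see Appendix A.3).

**Theorem 3 (Generalization under Inaccurate Imputation).**

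*(a) For all $p$ and $\hat e$ there is a rule $o\mapsto w(o)\in\mathcal W$, depending only on $p$ and $\hat e$, such that for all prediction errors $e$,*

$$
\mathbb E\,G(w)\le C\big(\Lambda+\Psi\max_{h}\|e^h-\hat e^h\|_\infty\big).
$$

*(b) Suppose $p_N\le1/2$ and $\Delta\in[0,1]$. Consider*

$$
\sup_{\hat e}\ \inf_{\widehat{\mathcal L}}\ \sup_{e:\ \max_h\|e^h-\hat e^h\|_\infty\le\Delta}\ \mathbb E\max_{h}\big|\widehat{\mathcal L}(h)-\mathcal L(h)\big|,
$$

*where the estimator may use $p$, $\hat e$, $o$ and the observed errors. Over reweightings $\widehat{\mathcal L}=\mathcal E_w$ with $w\in\mathcal W$, this value is $\asymp\Lambda+\Delta\Psi$. Over all estimators it is $\asymp\Delta\Psi$.*

Hence better imputation stops improving the worst-case rate of reweighting once $\Delta<\Lambda/\Psi$. If $K\ge m^2$, taking $J=\max(L,m)$ shows that $\Lambda\ge\Psi/\sqrt2$. The rate $\Psi$ is already achieved without imputation, by IPS with the true propensities and the rarest pairs dropped. For such $K$, perfect imputation gains at most a constant factor over this benchmark in the worst case.

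## 5 Examples

**Equal propensities.** Here $a=1/m$ on $(0,m]$. If $L\ge m$, then $\Lambda=1$. Otherwise the maximum in $\Lambda$ is attained at $J=\min(K,m)$. This gives (1).

**Long-tailed propensities.** Let $p_j\propto j^\kappa$ with $\kappa\ge0$, and put $\beta=1/(1+\kappa)$. For $1\le t\le m$, both $A(t)$ and $t\,a(t)$ have order $(t/m)^\beta$. For $K\le m$, integration gives the following orders, with constants depending on $\kappa$.

| Tail | Best reweighting, exact imputation ($\Lambda$) | True propensities, no imputation ($\Psi$) |
|---|---|---|
| $\kappa<1$ | $K^{\beta-1/2}m^{-\beta}$ | $\sqrt{\log K/m}$ |
| $\kappa=1$ | $\log K/\sqrt m$ | $\sqrt{\log K\log m/m}$ |
| $\kappa>1$ | $(\log K/m)^\beta$ | $(\log K/m)^\beta$ |

For $\kappa>1$, the two rates agree even with three models.

**Independent samples.** Theorem 1 also has a geometric consequence (see Appendix B).

**Corollary 4 (Random Convex Hulls).** *Let $\|\cdot\|$ be the maximum norm or the Euclidean norm on $\mathbb R^d$. Let $X_1,\dots,X_n$ be i.i.d. with $\|X_1\|\le1$. With probability at least $1-\eta$,*

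$$
\operatorname{dist}_{\|\cdot\|}\big(\mathbb EX_1,\operatorname{conv}\{X_1,\dots,X_n\}\big)\le C\,\frac{\sqrt d+\log(1/\eta)}{n}.
$$

*For $d\le n$, the term $\sqrt d/n$ is optimal in both norms.*

## 6 Conclusion

For bounded errors, independent observations and propensities at most $1/2$, the worst-case price of expressing double robustness through one set of weights is $\Lambda$. No propensity model avoids this price, and a linear program attains it under exact imputation. The results concern the worst finite hypothesis space of a given size, so structured spaces may do better. The linear program has $2K$ balance inequalities, and the rule in Theorem 3(a) comes from an existence argument. Efficient versions for exponentially large spaces remain open.

## Appendix

Below, $g,g'$ are independent standard Gaussian vectors, and the $\xi_j$ are independent uniform signs. We write $x_B$ for $x$ with the coordinates outside $B$ set to zero, and $ax$ for $(a_jx_j)_j$. Note that $2<L<K$. We use five standard facts.

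**(F1) Gaussian concentration.** If $f$ is $\kappa$-Lipschitz and $\mathbb Ef(g)=0$, then $\mathbb E\,\mathrm e^{f(g)}\le \mathrm e^{\kappa^2/2}$. Call a random vector $x$ *subgaussian* if $\mathbb E\,\mathrm e^{\langle v,x\rangle}\le\mathrm e^{\|v\|_2^2/2}$ for all $v$. Such a vector satisfies

$$
\mathbb P(|\langle v,x\rangle|\ge\tau)\le2\mathrm e^{-\tau^2/(2\|v\|_2^2)},\qquad
\mathbb E\max_{h\le K}|\langle v^h,x\rangle|\le\sqrt{2L}\max_h\|v^h\|_2 .
$$

**(F2) Maurey–Pisier inequality** (Pisier, 1986). If $y:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $Dy$ and $\mathbb Ey(g)=0$, then $\mathbb E\Phi(y(g))\le\mathbb E\Phi(\tfrac\pi2Dy(g)g')$ for every convex $\Phi$.

**(F3) Contraction** (Meir and Zhang, 2003). If $\chi$ is $\kappa$-Lipschitz, $T\subset\mathbb R^n$ is bounded, $u:T\to\mathbb R$ is bounded and $b_j\ge0$, then

$$
\mathbb E\sup_{f\in T}\Big[u(f)+\sum_jb_j\xi_j\chi(f_j)\Big]\le\mathbb E\sup_{f\in T}\Big[u(f)+\kappa\sum_jb_j\xi_jf_j\Big].
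$$

**(F4) Talagrand's inequality** (a consequence of Klein and Rio, 2005, Theorem 1.1). Let $Y=\sup_f\sum_jX_j(f)$ over a separable class, with the processes $X_j$ independent and centered. Suppose $|X_j(f)|\le b$ and $\sum_j\operatorname{Var}X_j(f)\le\sigma^2$ for all $f$. Then $Y\le2\mathbb EY+\sigma\sqrt{2t}+4bt$ with probability at least $1-\mathrm e^{-t}$.

**(F5) Khintchine's inequality** (Szarek, 1976). $\mathbb E|\sum_j\xi_jx_j|\ge\|x\|_2/\sqrt2$.

## A Proof of Theorems

### A.1 Proof of Theorem 1

We work with a seminorm that also serves Theorem 3. Let $F$ be the matrix whose rows are the $\hat e^h$ and the all-ones vector. It has at most $K+1$ rows. Fix $\Delta\in[0,1]$ and a finitely supported distribution $\mu$ on arrays $(\delta^h)_{h\in\mathcal H}$ with entries in $[-\Delta,\Delta]$. Put

$$
\|x\|=\|Fx\|_\infty+\rho(x),\qquad\rho(x)=\mathbb E_{\delta\sim\mu}\max_h|\langle\delta^h,x\rangle|.\tag{2}
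$$

Then $\|x\|\le2\|x\|_1$ and $V(w)\le\|w-\bar w\|$. For a set $B$ of pairs and $y\in\mathbb R^B\subset\mathbb R^N$, define

$$
\Phi^B_\varepsilon(y)=\min\{\|a(y-z)\|:z\in\mathbb R^B,\ \|z\|_\infty\le\varepsilon\},\qquad
\phi(B,\varepsilon)=\mathbb E\,\Phi^B_\varepsilon(g_B).
$$

This is the error left by Gaussian noise after each coordinate is corrected by at most $\varepsilon$. The function $\Phi^B_\varepsilon$ is convex, and $\Phi^B_{2\varepsilon}(2y)=2\Phi^B_\varepsilon(y)$. Lemmas 1–3 bound $\phi$, and Lemma 4 transfers the bound to the sample.

**Lemma 1 (One projection).** *Let $\tau_k\ge0$ for each row $k$ of $F$. Let $x$ be the Euclidean projection of $g_B$ onto*

$$
Q=\{x\in\mathbb R^B:|(Fax)_k|\le\tau_k\text{ for all }k\},
$$

*and let $\nu=\sum_k\mathbb P(|(Fax)_k|=\tau_k)$. Then $x$ is symmetric and subgaussian. For each $\varepsilon>0$ there is a random set $B'\subset B$ with*

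$$
\mathbb E|B'|\le4\nu/\varepsilon^2,\qquad
\mathbb E\,\Phi^B_\varepsilon(g_B-x)\le2\,\mathbb E\,\phi(B',\varepsilon/4).
$$

*Proof.* Work in $\mathbb R^B$ and put $y=g-x$. Since $Q$ is closed, convex and symmetric, $x$ and $y$ are odd 1-Lipschitz functions of $g$. The first claim follows from (F1).

We bound $y$ by counting degrees of freedom, as in Meyer and Woodroofe (2000). Since $0\in Q$, we have $\langle y,x\rangle\ge0$. Gaussian integration by parts gives

$$
\mathbb E\|y\|_2^2\le\mathbb E\langle y,g\rangle=\mathbb E\operatorname{tr}Dy .
$$

On the set where the tight constraints are exactly those in a given collection $R$, the vector $y$ lies in the span of their normals. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $Dy$ has rank at most $|R|$ almost everywhere on this set. Its operator norm is at most 1, so its trace is at most $|R|$. Thus $\mathbb E\|y\|_2^2\le\nu$.

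Let $B'=\{j:|y_j|>\varepsilon/2\}$, so that $\mathbb E|B'|\le4\nu/\varepsilon^2$. Let $\tilde y_j=\operatorname{sign}(y_j)(|y_j|-\varepsilon/2)_+$. The map $\tilde y$ is odd and 1-Lipschitz, and almost surely the rows of $D\tilde y$ outside $B'$ vanish. Given $g$, the covariance of $\frac\pi2D\tilde y(g)g'$ is therefore dominated by that of $2g'_{B'}$. By (F2) and Jensen's inequality,

$$
\mathbb E\Phi^B_\varepsilon(y)\le\mathbb E\Phi^B_{\varepsilon/2}(\tilde y)
\le\mathbb E\Phi^B_{\varepsilon/2}\big(\tfrac\pi2D\tilde y(g)g'\big)
\le\mathbb E\Phi^B_{\varepsilon/2}(2g'_{B'})
\le2\,\mathbb E\phi(B',\varepsilon/4).\qquad\square
$$

**Lemma 2 (One scale of propensities).** *Let $B$ be a random set with $\mathbb E|B|\le n$, where $n>0$, and with $a_j\le b$ for all $j\in B$. Then, for a constant $C_\varepsilon$ depending only on $\varepsilon$,*

$$
\mathbb E\,\phi(B,\varepsilon)\le C_\varepsilon\,b\sqrt n\,\Big(\sqrt{\log(2+K/n)}+\Delta\sqrt L\Big).
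$$

*Proof.* For a fixed nonempty $B$, apply Lemma 1 with every $\tau_k$ equal to

$$
\tau=b\Big(2|B|\log\Big(2+\frac{256K}{\varepsilon^2|B|}\Big)\Big)^{1/2}.
$$

By (F1), $\nu\le2(K+1)\varepsilon^2|B|/(256K)\le\varepsilon^2|B|/64$. Hence $\mathbb E|B'|\le|B|/16$. Also $\|Fax\|_\infty\le\tau$ and $\mathbb E\rho(ax)\le\Delta b\sqrt{2L|B|}$. Therefore

$$
\phi(B,\varepsilon)\le\tau+\Delta b\sqrt{2L|B|}+2\,\mathbb E\phi(B',\varepsilon/4).
$$

For empty $B$ all terms are taken to be zero. The first two terms on the right are concave and nondecreasing in $|B|$.

Iterating from the random set $B$ gives sets $B_r$ with $\mathbb E|B_r|\le16^{-r}n$ and tolerances $4^{-r}\varepsilon$. The remainder after $r$ rounds is at most $2^r\cdot2b\,\mathbb E|B_r|$, which tends to zero. Jensen's inequality now gives

$$
\mathbb E\phi(B,\varepsilon)\le b\sqrt{2n}\sum_{r\ge0}2^{-r}\bigg(\sqrt{\log\Big(2+\frac{256^{r+1}K}{\varepsilon^2n}\Big)}+\Delta\sqrt L\bigg),
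$$

which implies the claim. $\square$

**Lemma 3 (All scales).** *Let $\mathcal S\subset\{j:P_{j-1}\ge L\}$ contain each $j$ independently, with probability at most $2p_j$. Then $\mathbb E\,\phi(\mathcal S,1/32)\le C(\Lambda+\Delta\Psi)$.*

*Proof.* For $L\le J\le K$, let $R(J)=La(L)^2+\int_L^Ja^2$. Since $a$ is nonincreasing and $La(L)\le A(L)$,

$$
Ja(J)^2\le R(J),\qquad R(J)\log(\mathrm eK/J)\le\Lambda^2,\qquad R(J)L\le\Psi^2.\tag{3}
$$

*Levels.* Let $\ell\ge1$ be the least integer with $2^\ell L\ge K$. For $0\le l<\ell$, put

$$
J_l=2^lL,\qquad\mathcal S_l=\{j\in\mathcal S:J_l\le P_{j-1}<2J_l\}.
$$

Put $J_\ell=K$, and let $\mathcal S_\ell$ be the rest of $\mathcal S$. On each $\mathcal S_l$ we have $a_j\le a(J_l)$.

For $l<\ell$, the mean and variance of $|\mathcal S_l|$ are at most $2(J_l+1)\le3J_l$. So $M=\max\{1,\max_{l<\ell}|\mathcal S_l|/J_l\}$ satisfies

$$
\mathbb EM\le3+\Big(\sum_{l<\ell}3/J_l\Big)^{1/2}<5.
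$$

For $1\le i<\ell$ we have $J_ia(J_i)^2\le2\int_{J_{i-1}}^{J_i}a^2$. Consequently

$$
\sum_{i\le l}\sum_{j\in\mathcal S_i}a_j^2\le2MR(J_l)\qquad(l<\ell).\tag{4}
$$

*Projections.* Condition on $\mathcal S$, and set $\tau=\sqrt{8M}\,\Lambda$ and $s_{-1}=0$. For $l=0,\dots,\ell-1$ in turn, let $x_l$ be the projection of $g_{\mathcal S_l}$ in Lemma 1 with thresholds $\tau_k=\tau-|s_{l-1,k}|$. Put $s_l=s_{l-1}+Fax_l$. By induction $\|s_l\|_\infty\le\tau$, so the thresholds are nonnegative. Let $x_\ell$ be the projection of $g_{\mathcal S_\ell}$ with all thresholds zero.

Each $x_l$ is symmetric and subgaussian given the earlier levels. The supports are disjoint, so every partial sum of the $x_l$ is subgaussian. For $x=\sum_{l\le\ell}x_l$ this gives

$$
\mathbb E\|ax\|\le\tau+\Delta\Big(2L\sum_{j\in\mathcal S}a_j^2\Big)^{1/2}.\tag{5}
$$

*Tight constraints.* Suppose constraint $k$ is tight at a level $l<\ell$. Then at least one of $x_l$ and $-x_l$ gives $|s_{l,k}|=\tau$. By conditional symmetry, (F1), (3) and (4), the probability that it is tight is at most

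$$
2\,\mathbb P(|s_{l,k}|\ge\tau)\le4\exp\Big(-\frac{\tau^2}{4MR(J_l)}\Big)\le4\Big(\frac{J_l}{\mathrm eK}\Big)^2 .
$$

So the expected number of tight constraints at level $l$ is at most $2J_l^2/K$. This also holds for $l=\ell$, where there are at most $K+1$ constraints.

*Corrections.* Apply Lemma 1 at level $l$, conditionally on the earlier levels, with $\varepsilon=1/32$. After averaging over those levels, its random set has expected size at most $2^{13}J_l^2/K$. Lemma 2 and (3) give

$$
\mathbb E\,\Phi^{\mathcal S_l}_{1/32}(g_{\mathcal S_l}-x_l)
\le C\,\frac{a(J_l)J_l}{\sqrt K}\Big(\sqrt{\log(\mathrm eK/J_l)}+\Delta\sqrt L\Big)
\le C\sqrt{\frac{J_l}K}\,(\Lambda+\Delta\Psi).
$$

Corrections at different levels have disjoint supports. Hence $\phi(\mathcal S,1/32)$ is at most the right side of (5) plus the sum of these bounds, and $\sum_l\sqrt{J_l/K}\le C$. Finally, average over $\mathcal S$, using $\mathbb EM<5$ and $\mathbb E\sum_{j\in\mathcal S}a_j^2\le2\int_L^\infty a^2$. $\square$

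We now return to the sample. Write $\|x\|=\max_{f\in T}\langle f,x\rangle$, where $T\subset[-2,2]^N$ is compact, convex and symmetric. Fix $t\ge L$, let $I=\{j:P_{j-1}\ge t\}$, and put $\psi(x)=x-|x|/2$. Define

$$
Z_\gamma=\max_{f\in T}\sum_{j\in I}a_j\big[(o_j-p_j)\psi(f_j)-\gamma p_j|f_j|\big].
$$

**Lemma 4 (From the sample to Gaussian noise).**

$$
\min_{w\in\mathcal W}\|w-\bar w\|\le3Z_{1/2}+12A(t),\qquad
\mathbb EZ_{1/2}\le\mathbb EZ_{1/8}\le C(\Lambda+\Delta\Psi).
$$

*Proof.* Consider the weights $\tilde w_j=o_ja_j(1+z_j)$ for $j\in I$, and $\tilde w_j=0$ otherwise, where $\|z\|_\infty\le1/2$. They are nonnegative and supported on $\mathcal O$. Since $a_jp_j=1/N$, the minimax theorem gives

$$
\min_z\|\tilde w-\bar w_I\|=\max_{f\in T}\sum_{j\in I}a_j\big[(o_j-p_j)f_j-\tfrac12o_j|f_j|\big]=Z_{1/2}.
$$

The pairs outside $I$ have mass at most $A(t+1)\le2A(t)$. So the optimal $\tilde w$ has $\|\tilde w-\bar w\|\le Z_{1/2}+4A(t)$.

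Let $w$ be $\tilde w$ normalized to sum one, or any element of $\mathcal W$ if $\tilde w=0$. Since $F$ contains the all-ones row,

$$
\|w-\tilde w\|_1\le\Big|1-\sum_j\tilde w_j\Big|\le\|\tilde w-\bar w\|.
$$

Thus $\|w-\bar w\|\le3\|\tilde w-\bar w\|$, which proves the first claim.

For the second claim we symmetrize with an offset, as in Liang et al. (2015). With $\chi(x)=x-\frac7{16}|x|$, the bracket in $Z_{1/8}$ equals

$$
(o_j-p_j)\chi(f_j)-\tfrac1{16}(o_j+p_j)|f_j|.
$$

By Jensen's inequality, replacing $p$ in this bracket by an independent copy $o'$ of $o$ can only increase the expected maximum. Let $\mathcal S=\{j\in I:o_j\ne o'_j\}$. Given $\mathcal S$, the differences $o_j-o'_j$ on $\mathcal S$ are independent uniform signs. Hence

$$
\mathbb EZ_{1/8}\le\mathbb E\max_{f\in T}\sum_{j\in\mathcal S}a_j\big[\xi_j\chi(f_j)-\tfrac1{16}|f_j|\big].
$$

The function $\chi$ is $\kappa$-Lipschitz for $\kappa=2\sqrt{2/\pi}>23/16$. Apply (F3). Then take $\xi_j=\operatorname{sign}g_j$, so that $\kappa\xi_j=\mathbb E[2g_j\mid\xi_j]$, and apply Jensen's inequality again. This gives

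$$
\mathbb EZ_{1/8}\le2\,\mathbb E\max_{f\in T}\sum_{j\in\mathcal S}a_j\big[g_jf_j-\tfrac1{32}|f_j|\big]=2\,\mathbb E\phi(\mathcal S,1/32),
$$

where the equality is the minimax theorem. Lemma 3 completes the proof. $\square$

*Proof of Theorem 1.* We use the localization argument of Bartlett et al. (2005). Take $\Delta=0$, so that $T\subset[-1,1]^N$, and take $t=\max\{L,\log(1/\eta)\}$. For $r>0$, let

$$
T_r=\Big\{f\in T:\frac1N\sum_{j\in I}|f_j|\le r\Big\},\qquad
Y=\max_{f\in T_r}\sum_{j\in I}a_j(o_j-p_j)\psi(f_j).
$$

Then $Y\le Z_{1/8}+r/8$. The summands are bounded by $\frac32a(t)$, and their total variance is at most $\frac94a(t)r$. Since $t\,a(t)\le A(t)$, (F4) and Lemma 4 give, with probability at least $1-\eta$,

$$
Y\le C\Lambda+r/4+3\sqrt{rA(t)}+6A(t).
$$

This is at most $r/2$ if $r=C'(\Lambda+A(t))$ with $C'$ large enough.

On this event, every $f\in T_r$ contributes at most $r/2$ to the maximum defining $Z_{1/2}$. If instead $r'=N^{-1}\sum_I|f_j|>r$, then $(r/r')f\in T_r$. As $\psi$ is positively homogeneous, such an $f$ contributes at most $(r'/r)Y-r'/2\le0$. Hence $Z_{1/2}\le r/2$.

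Lemma 4 and $A(t)\le\Lambda+A(\log(1/\eta))$ now give the bound on $V(w^*)$. If $\hat e=e$, then $G=V$, and the excess risk is at most $2G(w^*)$. $\square$

### A.2 Proof of Theorem 2

**Blocks.** Scan the pairs in order, closing a block as soon as its total propensity reaches $1/2$. The last block may remain incomplete, and all later blocks are empty. Since $p_N\le1/2$, every block has total propensity less than 1.

Let $\alpha_b$ be the fraction of pairs in block $b$, and let $u_b$ indicate that none of them is observed. Since $1-p\ge4^{-p}$ on $[0,1/2]$, we have $\mathbb Eu_b\ge1/4$. Also

$$
\alpha_b\ge a(b)/2 .\tag{6}
$$

Indeed, if block $b$ is complete, then $\alpha_b$ is the integral of $a$ over a subinterval of $[0,b]$ of length at least $1/2$. Otherwise $m<b$ and $a(b)=0$.

**Groups.** For integers $s\ge1$ and $1\le t\le L$, form the groups $\Gamma_q=\{q,q+t,\dots,q+(s-1)t\}$ for $q=1,\dots,t$. Put

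$$
\Sigma=\sum_{q=1}^t\Big(\sum_{b\in\Gamma_q}\alpha_b^2\Big)^{1/2}\le1,\qquad
U=\sum_{q=1}^t\Big(\sum_{b\in\Gamma_q}u_b\alpha_b^2\Big)^{1/2}.
$$

**Lemma 5.** *We have $\mathbb EU\ge\Sigma/4$ and $\mathbb P(U\ge\Sigma/8)\ge1/7$. Moreover,*

$$
\Sigma\ge A(t/2),\qquad\Sigma\ge\frac12\Big(t\int_L^{L+s}a^2\Big)^{1/2}.
$$

*Proof.* Apply $\sqrt x\ge x/\sqrt y$, valid for $0\le x\le y$ with $y>0$, to each group of positive mass. This gives $U\ge U':=\sum_bc_bu_b$ for deterministic $c_b\ge0$ with sum $\Sigma$. Since $0\le U'\le\Sigma$ and $\mathbb EU'\ge\Sigma/4$, the first two claims follow.

Next, $\Sigma\ge\alpha_1+\dots+\alpha_t\ge A(t/2)$. Finally, since $a$ is nonincreasing and $q\le L$,

$$
\sum_{b\in\Gamma_q}a(b)^2\ge\frac1t\int_q^{q+st}a^2\ge\frac1t\int_L^{L+s}a^2 .
$$

Combine this with (6) and sum over $q$. $\square$

**Lemma 6.** *There is a sign matrix $H$ with $s$ columns and $n\le16s$ rows such that $n^{-1}\|Hx\|_1\ge\|x\|_2/5$ for all $x$. For $s=1$, one row suffices.*

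*Proof.* The case $s=1$ is trivial. Otherwise take $n=16s$ independent uniform rows $H_r$. Symmetrization and (F3) give

$$
\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle H_1,x\rangle|-\frac{\|Hx\|_1}n\Big)\le\frac2n\,\mathbb E\Big\|\sum_r\xi_rH_r\Big\|_2\le2\sqrt{\frac sn}=\frac12 .
$$

Conclude with (F5) and $1/\sqrt2-1/2>1/5$. $\square$

**Test vectors.** For each row $r$ of $H$ and each $\sigma\in\{\pm1\}^t$, define $v^{r,\sigma}\in[-1,1]^N$ as follows. It equals $\sigma_qH_{ri}$ on the $i$-th block of $\Gamma_q$, and zero outside the groups. The resulting family $\mathcal V$ is closed under negation.

Let $w$ be supported on $\mathcal O$, and let $x_b$ be the sum of $w_j-1/N$ over block $b$. Then $x_b=-\alpha_b$ whenever $u_b=1$. Bounding the maximum over $r$ below by the average,

$$
\max_{v\in\mathcal V}\langle v,w-\bar w\rangle
=\max_r\sum_q|\langle H_r,x_{\Gamma_q}\rangle|
\ge\frac15\sum_q\|x_{\Gamma_q}\|_2\ge\frac U5 .\tag{7}
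$$

Say that a family $\mathcal V=-\mathcal V\subset[-1,1]^N$ *forces* $\theta$ if $|\mathcal V|\le K-1$ and, with probability at least $\eta$, the left side of (7) is at least $\theta$ for all $w$ supported on $\mathcal O$. By Lemma 5, the family above forces $\Sigma/40$ whenever it has at most $K-1$ members. We treat the three terms of the bound separately.

1. **The term $A(L)$.** Take $s=1$ and $t=\lfloor\log K\rfloor\ge L/3$. There are at most $2^t\le K-1$ vectors, and $\Sigma\ge A(L)/6$ by concavity.

2. **The second term of $\Lambda$.** Let $J$ attain the maximum. If $J<128$, the term is at most $\sqrt{128L}\,a(L)\le12A(L)$, and case 1 suffices. Otherwise take $s=\lfloor J/128\rfloor\ge J/256$ and $t=\lfloor\log(\mathrm eK/J)\rfloor$. Then $2^t\le2K/J$, so there are at most $16s2^t\le K/4$ vectors. By monotonicity, $\int_L^{L+s}a^2\ge\frac1{256}\int_L^Ja^2$. Lemma 5 shows that $\Sigma$ is at least a constant times the term.

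3. **The confidence term.** Put $\lambda=\log(1/\eta)\ge\log7$ and $B=\{j:P_{j-1}<\lambda/4\}$. This set has mass at least $A(\lambda)/4$. It is unobserved with probability at least $4^{-\lambda/4-1/2}\ge\mathrm e^{-\lambda}$. So $\{\pm\mathbf 1_B\}$ forces $A(\lambda)/4$.

The best of these families forces some $\theta$ with $c(\Lambda+A(\log(1/\eta)))\le\theta\le1$.

**The hypothesis space.** Take a model $h_0$ with all errors equal to $1/2$. For each $v\in\mathcal V$, take a model $h_v$ with errors

$$
e_j^{h_v}=\frac12+\frac\theta{16}+\frac{v_j-\langle\bar w,v\rangle}8\in\Big[\frac14,\frac{13}{16}\Big].
$$

For any binary ratings, suitable predictions realize these errors under absolute, squared or cross-entropy loss. Set $\hat e=e$.

Every $h_v$ has excess risk $\theta/16$. If $\sum_jw_j=1$, then $\mathcal E_w(h_0)=1/2$ and

$$
\mathcal E_w(h_v)=\mathcal L(h_v)+\tfrac18\langle v,w-\bar w\rangle .
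$$

On the forcing event, each such $w$ supported on $\mathcal O$ has a $v\in\mathcal V$ with $\langle v,w-\bar w\rangle\le-\theta$. Then $V(w)\ge\theta/8$, and $\mathcal E_w(h_v)\le1/2-\theta/16$. So $h_0$ is not a minimizer, and every minimizer has excess risk $\theta/16$. $\square$

### A.3 Proof of Theorem 3

**Part (a).** Use the seminorm (2) with $\Delta_0=\Lambda/\Psi\le1$ in place of $\Delta$, and with $\mu$ supported on arrays whose entries are $\pm\Delta_0$. For each such $\mu$, Lemma 4 with $t=L$ gives a rule with $\mathbb E\|w(o)-\bar w\|\le C\Lambda$.

The rules form a finite-dimensional compact convex set, and so do the distributions $\mu$. The expectation is continuous, convex in the rule, and affine in $\mu$. By the minimax theorem, a single rule satisfies

$$
\mathbb EV(w)+\mathbb E\max_h|\langle\delta^h,w-\bar w\rangle|\le C\Lambda
$$

for all arrays with entries $\pm\Delta_0$. By convexity and scaling, the second expectation is at most $C\Psi\max_h\|\delta^h\|_\infty$ for every array $\delta$. Take $\delta=e-\hat e$ and use $G(w)\le V(w)+\max_h|\langle\delta^h,w-\bar w\rangle|$.

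**Part (b), upper bounds.** Part (a) covers reweightings. For unrestricted estimators, let $I=\{j:P_{j-1}\ge L\}$ and use

$$
\widehat{\mathcal L}(h)=\langle\bar w,\hat e^h\rangle+\sum_{j\in I}o_ja_j(e_j^h-\hat e_j^h).
$$

The pairs outside $I$ contribute at most $2\Delta A(L)$ to the error. Symmetrize as in Lemma 4, and apply (F1) to the signs, which form a subgaussian vector. The pairs in $I$ then contribute at most $\Delta(4L\int_L^\infty a^2)^{1/2}$ in expectation. The total is at most $2\Delta\Psi$.

**Part (b), lower bounds.** For reweightings, Theorem 2 with $\eta=1/7$ gives the lower bound $c\Lambda$. On an empty sample, that instance has $G\ge1/2\ge\Lambda/4$. It remains to prove the lower bound $c\Delta\Psi$ for all estimators.

Use the groups of Appendix A.2 with $t=\lfloor\log K\rfloor$ and $s=N$. They contain all blocks, and Lemma 5 gives $\Sigma\ge c\Psi$. Index the models by $\sigma\in\{\pm1\}^t$ and set $\hat e\equiv1/2$. Draw independent uniform signs $\xi_b$, and put

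$$
e_j^\sigma=\tfrac12+\tfrac\Delta2\sigma_q\xi_b\qquad\text{for }j\text{ in block }b\in\Gamma_q .
$$

Flipping the signs of all unobserved blocks preserves both the data and the joint distribution of $(o,\xi)$. It moves the vector $(\mathcal L(\sigma))_\sigma$ by $\Delta\sum_q|\sum_{b\in\Gamma_q}u_b\alpha_b\xi_b|$ in the maximum norm. By the triangle inequality, (F5) and Lemma 5, every estimator has average error at least

$$
\frac\Delta2\,\mathbb E\sum_q\Big|\sum_{b\in\Gamma_q}u_b\alpha_b\xi_b\Big|\ge\frac{\Delta\,\mathbb EU}{2\sqrt2}\ge c\Delta\Psi.\qquad\square
$$

## B Further Analysis: Random Convex Hulls

*Proof of Corollary 4.* We may assume $n\ge6\log(3/\eta)$, since otherwise the bound is trivial. Draw a population of $N$ independent copies of $X_1$. Take $N\ge n$ so large that the population mean is within $1/n$ of $\mathbb EX_1$ with probability at least $1-\eta/3$.

Observe each member with probability $n/(2N)$, so that $m=n/2$. Given their number, the observed members are i.i.d. copies of $X_1$. This number exceeds $n$ with probability at most $\mathrm e^{-n/6}\le\eta/3$. Outside that event, we can couple the observed members to be an initial segment of $X_1,\dots,X_n$.

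*Maximum norm.* Condition on the population and rescale its coordinates to $[0,1]$. Apply Theorem 1 to these coordinates, with $K=\max(d,3)$ and failure probability $\eta/3$. Since $a\le1/m$ and $J\log(\mathrm eK/J)\le K$, we have $\Lambda\le C\sqrt K/m$ and $A(t)\le t/m$. The bound follows.

*Euclidean norm.* Kashin's (1977) theorem provides a $d\times2d$ matrix $\Theta$ with orthonormal rows, and a universal constant $C_0$, such that every vector in the unit ball equals $C_0d^{-1/2}\Theta y$ for some $y\in[-1,1]^{2d}$. Represent each population member in this way, and apply Theorem 1 to the vectors $y$. The bound follows from

$$
\|C_0d^{-1/2}\Theta y\|_2\le\sqrt2\,C_0\|y\|_\infty .
$$

*Optimality.* Let $s\le n$, and let $Z$ equal each of the $s$ standard basis vectors of $\mathbb R^s$ with probability $1/(2n)$, and zero otherwise. Each basis vector is absent from a sample of size $n$ with probability at least $1/2$. Hence at least $s/4$ are absent with probability at least $1/3$. On this event, every convex combination of the sample is at Euclidean distance at least $\sqrt s/(4n)$ from $\mathbb EZ$.

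For the Euclidean norm, take $s=d$ and $X_1=Z$. For the maximum norm, take $s=\max\{1,\lfloor d/16\rfloor\}$ and $X_1=HZ$, padded with zeros, where $H$ is the matrix of Lemma 6. The claim follows from $\|Hx\|_\infty\ge\|x\|_2/5$. $\square$
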